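# A sharp computational threshold for robust targeted exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust targeted exploration seeks an input of least energy that guarantees a prescribed parameter accuracy for every linear system in a prior ellipsoid and every energy-bounded disturbance. The semidefinite design of Venkatasubramanian et al. requires the relative uncertainty $\nu$ of the transfer matrices to be below one. We show that $\nu=1$ is the limit of efficient approximation, unless P = NP. We consider priors of stable, controllable systems with $n$ states and $n_\mathrm u$ inputs, and targets that are fine relative to the prior and to the disturbance gain. Given a bound $\nu\le\bar\nu<1$, a pulse input of suitable length is optimal up to a factor $O(n_\mathrm un/(1-\bar\nu)^2)$, provided the nominal poles are bounded away from the unit circle. If $\nu$ may exceed one by an arbitrarily small amount, the minimal energy is NP-hard to approximate within $2^{n^{1-\eta}}$ for every $\eta>0$. On instances with polynomially bounded data, it is NP-hard to approximate within any fixed power of $n$. Both lower bounds hold with two inputs and all nominal poles at the origin. Without a bound on $\nu$, hardness also holds when the prior and the target are Euclidean balls.

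## 1 Introduction

An identification experiment consumes input energy, and one would like to know beforehand how much is enough. The answer depends on the unknown system. Robust experiment design therefore asks for an input that delivers the desired accuracy for every system in a prior set [5,6].

Venkatasubramanian, Köhler, Cannon and Allgöwer [1] study this problem for energy-bounded disturbances. Building on [2,7], they compute multi-sine inputs from a semidefinite program (SDP). Sufficient conditions have since been given for sub-Gaussian disturbances in finite time [3] and for pointwise bounded disturbances [4]. The SDP in [1] is conservative, and it can be feasible only if the uncertainty in the transfer matrices is dominated by their nominal value. We express this condition as $\nu<1$. Conservatism and scalability are left in [1] as directions for future work. One might hope to resolve both, since the prior is a single unstructured ellipsoid, for which S-lemma arguments are often lossless.

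In this paper, we show that the two cannot be resolved together unless P = NP, and that the obstruction begins at $\nu=1$. All results concern priors of stable, controllable systems and sufficiently fine targets (Assumption 1).

- Given a bound $\nu\le\bar\nu<1$, a pulse input of suitable length is optimal up to a factor that depends only on the dimensions, the nominal poles and $\bar\nu$ (Theorem 6).
- As the main result, let $R$ be a fixed power of $n$, or $2^{\lceil n^{1-1/c}\rceil}$ with $c\ge2$ fixed. Approximating the minimal energy within a factor $R$ is NP-hard for two-input instances with $\nu\le1+1/R$ and data of magnitude $R^{O(1)}$. This remains true if the design need only compete with the optimum for a prior that is $R$ times larger (Theorem 10).
- If $\nu$ is unrestricted, approximation within any factor $2^{n^c}$ is NP-hard even when the goal is to shrink a Euclidean ball by a factor of three (Theorem 11).

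The lower bounds apply to any method that announces an energy budget in advance, whatever its horizon, feedback law or estimator. The main proof uses Szegő's theorem to make the exploration energy exponential in the number of frequency bands that the uncertainty can silence at once.

Section 2 states the problem, and Section 3 collects elementary energy bounds. Section 4 contains the results, and Section 5 gives a small example. Longer proofs are in the appendices.

## 2 Problem statement

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_D^2=v^\top Dv$ for vectors, and $|\theta|_D=\|\theta D^{1/2}\|_\mathrm F$ for matrices. The unit vectors are $e_i$. The shift $S\in\mathbb R^{n\times n}$ satisfies $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. For a function $F$ of $z=e^{j\omega}$, $\langle F\rangle$ is its mean over the unit circle, $\|F\|_\infty$ is its largest norm there, and $\mathcal W[F]=\langle FF^\mathsf H\rangle$. The circle has measure one.

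### 2.1 Setting

As in [1], consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad \sum_{k=0}^{T-1}\|w_k\|^2\le\gamma_\mathrm w, \tag{1}$$

with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^{n_\mathrm u}$. The parameter $\theta=[A,B]$ lies in the prior $\mathbf\Theta(1)$, where

$$\mathbf\Theta(\kappa)=\{\theta:|\theta-\hat\theta_0|_{D_0}\le\kappa\},\qquad\hat\theta_0=[\hat A_0,\hat B_0],\qquad D_0\succ0 .$$

**Exploration goal:** For a given $D_\mathrm{des}\succ0$, the final estimate must satisfy

$$|\theta-\hat\theta_T|_{D_\mathrm{des}}\le1. \tag{2}$$

These are the prior and the goal of [1] in matrix form. An *instance* consists of rational data $(\hat\theta_0,D_0,D_\mathrm{des},\gamma_\mathrm w)$.

**Assumption 1** (on $\mathbf\Theta(\kappa)$). We have $D_\mathrm{des}\succ D_0$. For every $\theta\in\mathbf\Theta(\kappa)$, the matrix $A$ is Schur stable, $(A,B)$ is controllable, and $D_\mathrm{des}\succeq\|(zI-A)^{-1}\|_\infty^2I$.

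Define

$$F_\theta(z)=(zI-A)^{-1}B,\qquad V_\theta=\begin{bmatrix}F_\theta\\ I\end{bmatrix},\qquad\hat V=V_{\hat\theta_0}.$$

The *relative uncertainty* is the least $\nu\ge0$ such that

$$\mathcal W[V_\theta-\hat V]\preceq\nu^2\,\mathcal W[\hat V]\qquad\text{for all }\theta\in\mathbf\Theta(1). \tag{3}$$

Averaging over the $L$-th roots of unity in (3) defines a grid version $\nu_L$. It is noted in [1, Section 4.6] that feasibility of the SDP requires $\tilde\Gamma_\phi\prec\hat V_\phi\hat V_\phi^\mathsf H$, where $\tilde\Gamma_\phi$ bounds the transfer matrix error over the prior. On the grid $\{0,1/L,\dots,(L-1)/L\}$, this forces $\nu_L<1$. Thus $\nu<1$ is the dense-grid form of that requirement.

### 2.2 Exploration strategies

An *experiment* consists of a horizon $T$, a deterministic causal input law, and an estimator. It is *valid* on $\mathbf\Theta(\kappa)$ if (2) holds for every $\theta\in\mathbf\Theta(\kappa)$ and every admissible disturbance. Its *energy* is the supremum of $\sum_k\|u_k\|^2$ over the same set. Let $E^*(\kappa)$ be the infimum of the energies of valid experiments.

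**Definition 2.** A *design method* returns an experiment that is valid on $\mathbf\Theta(1)$, together with a rational upper bound $\bar E$ on its energy. It is *$(\alpha,\kappa)$-conservative* on a class of instances if $\bar E\le\alpha E^*(\kappa)$ throughout the class.

Larger values of $\alpha$ and $\kappa$ make the requirement weaker. All our upper bounds use least squares and the pulse input

$$u_{(i-1)N}=ae_i\quad(i=1,\dots,n_\mathrm u),\qquad u_k=0\ \text{ otherwise},\qquad T=n_\mathrm uN. \tag{4}$$

For $n_\mathrm u=2$, this is a flat multi-sine of the form used in [1]:

$$u_k=\sum_{i=0}^{T-1}\frac aT\begin{bmatrix}1\\(-1)^i\end{bmatrix}\cos(2\pi ik/T).$$

## 3 Preliminaries on the exploration energy

Let $\phi_k=[x_k^\top,u_k^\top]^\top$ and $\Phi=[\phi_0,\dots,\phi_{T-1}]$. For an open-loop input, $\Phi_\mathrm u$ denotes the value of $\Phi$ when $w=0$. The first two lemmas adapt standard set-membership arguments [7,8].

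**Lemma 3.** Let Assumption 1 hold on $\mathbf\Theta(\kappa)$. If an open-loop input gives $\Phi_\mathrm u\Phi_\mathrm u^\top\succeq4\gamma_\mathrm wD_\mathrm{des}$ for all $\theta\in\mathbf\Theta(\kappa)$, then it is valid on $\mathbf\Theta(\kappa)$ with the least squares estimate.

*Proof.* For every $v$,

$$\|(\Phi-\Phi_\mathrm u)^\top v\|\le\sqrt{\gamma_\mathrm w}\,\|(zI-A)^{-1}\|_\infty\|v\|\le\sqrt{\gamma_\mathrm w}\,\|v\|_{D_\mathrm{des}}.$$

Hence $\Phi\Phi^\top\succeq\gamma_\mathrm wD_\mathrm{des}$. The estimation error is $[w_0,\dots,w_{T-1}]\Phi^\top(\Phi\Phi^\top)^{-1}$. Its squared $D_\mathrm{des}$-norm is at most $\gamma_\mathrm w\|D_\mathrm{des}^{1/2}(\Phi\Phi^\top)^{-1}D_\mathrm{des}^{1/2}\|\le1$. □

**Lemma 4.** Let $\theta=[A,B]$ with $A$ Schur stable, and let $v\ne0$ satisfy $|\theta-\hat\theta_0|_{D_0}+\|v\|_{D_0}/\|v\|_{D_\mathrm{des}}<1$. Then

$$E^*(1)\ge\gamma_\mathrm w\|v\|_{D_\mathrm{des}}^2\big/\|v^\top V_\theta\|_\infty^2 .$$

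*Proof.* Run an experiment of smaller energy on $\theta$ with $w=0$. Then $\|\Phi^\top v\|^2<\gamma_\mathrm w\|v\|^2_{D_\mathrm{des}}$. Take $\alpha$ slightly above $1/\|v\|_{D_\mathrm{des}}$. The parameters $\theta^\pm=\theta\pm\alpha e_1v^\top$ lie in $\mathbf\Theta(1)$, and the disturbances $w_k^\pm=\mp\alpha e_1v^\top\phi_k$ are admissible. By induction on $k$, both pairs $(\theta^\pm,w^\pm)$ reproduce the observed data, also under feedback. Since $|\theta^+-\theta^-|_{D_\mathrm{des}}>2$, the goal (2) fails for one of them. □

The next lemma evaluates these bounds for systems that are close to having a finite impulse response.

**Lemma 5.** Let $n_\mathrm u=2$ and let $A$ be Schur stable. Let $\bar F(z)=\sum_{k=1}^n\bar F_kz^{-k}$ have real coefficients and $W=\mathcal W[\bar F]\succ0$. Suppose that

$$\|\xi^\top(F_\theta-\bar F)\|_\infty\le\tfrac14\|\xi\|_W\qquad\text{for all }\xi\in\mathbb R^n.$$

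Then $(A,B)$ is controllable and $\|\xi^\top F_\theta\|_\infty^2\le4n\|\xi\|_W^2$. Moreover, the input (4) with $N=n+1$ gives $\Phi_\mathrm u\Phi_\mathrm u^\top\succeq\frac{a^2}4\operatorname{diag}(W,I_2)$.

*Proof.* Since $\langle\|\xi^\top\bar F\|^2\rangle=\|\xi\|_W^2$, the function $\xi^\top F_\theta$ is nonzero for $\xi\neq0$. This is controllability. The Cauchy–Schwarz inequality gives $\|\xi^\top\bar F\|_\infty\le\sqrt n\|\xi\|_W$, and the second claim follows.

If the state were generated by $\bar F$, the two pulses and their responses would occupy disjoint times in $[0,T-1]$. The Gram matrix would then be $a^2\operatorname{diag}(W,I_2)$. Replacing $\bar F$ by $F_\theta$ changes the sequence $\xi^\top x_k$ by at most $\sqrt2a\|\xi\|_W/4\le a\|\xi\|_W/2$ in norm. □

## 4 Limits of targeted exploration

Section 4.1 treats $\nu<1$. Section 4.2 relates the excitation of one state to a geometric mean, and Section 4.3 encodes cuts of a graph in that mean. The main theorem follows in Section 4.4, and Section 4.5 treats Euclidean balls.

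### 4.1 Below the threshold

**Theorem 6.** Let Assumption 1 hold on $\mathbf\Theta(1)$, and let a rational $\bar\nu$ with $\nu\le\bar\nu<1$ be given. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\hat A_0$. One can compute $a$ and $N$, in binary and in polynomial time, such that (4) is valid on $\mathbf\Theta(1)$ and has energy at most

$$\frac{64\,n_\mathrm uK}{(1-\bar\nu)^2}\,E^*(1),\qquad K=1+\sum_{i=1}^n\frac{1+|\lambda_i|}{1-|\lambda_i|}.$$

The proof is in Appendix A. For two inputs and nilpotent $\hat A_0$, the factor is $128(n+1)/(1-\bar\nu)^2$. All hard instances below have two inputs and nilpotent $\hat A_0$.

### 4.2 Excitation as a geometric mean

Let $\epsilon>0$ and let $b$ be a real polynomial. The shift register $(S,[\epsilon e_1,b(S)e_1])$ has controllability Gramian

$$W_b=\epsilon^2I+b(S)b(S)^\top.$$

The part of the excitation of its last state that the other states do not explain is

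$$\sigma(b)=\min\{v^\top W_bv:v_n=1\}.$$

We use Szegő's theorem [11] in the following form. If $P$ is continuous, positive and even in $\omega$, then the infimum of $\langle|p|^2P\rangle$ over real polynomials with $p(0)=1$ equals $\exp\langle\log P\rangle$.

**Lemma 7.** Let $P=\epsilon^2+|b|^2$ and $\mu=\exp\langle\log P\rangle$. If $b$ has degree at most $s$, then

$$\mu\,\bigl(\epsilon^2/\|P\|_\infty\bigr)^{s/n}\le\sigma(b)\le\mu .$$

*Proof.* Associate with $v$ the polynomial $p(z)=\sum_iv_iz^{n-i}$. Then $v^\top b(S)e_i$ is the coefficient of $z^{n-i}$ in $pb$. Writing $[\cdot]_n$ for the vector of coefficients of degree below $n$, we obtain

$$v^\top W_bv=\epsilon^2\|[p]_n\|^2+\|[pb]_n\|^2 .$$

Let $\sigma_i$ be the value of $\sigma(b)$ in dimension $i$. It is the minimum of $\epsilon^2\|[p]_i\|^2+\|[pb]_i\|^2$ over all real polynomials with $p(0)=1$. Hence $\sigma_i$ is nondecreasing in $i$, and $\sigma_i\le\mu$ by Szegő's theorem.

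Since $b(S)$ is lower triangular, the $\sigma_i$ are the ratios of consecutive leading principal minors of $W_b$. Therefore $\sigma(b)^n\ge\det W_b$.

Let $H$ be the symmetric Toeplitz matrix with $v^\top Hv=\langle|p|^2P\rangle$. The ratios of its consecutive leading minors are at least $\mu$, so $\det H\ge\mu^n$. The quadratic form of $H-W_b$ is the sum of the squared coefficients of $pb$ of degree at least $n$, so it has rank at most $s$. Thus at most $s$ eigenvalues of $W_b^{-1}H$ differ from one, and each is at most $\|P\|_\infty/\epsilon^2$. This gives $\det W_b\ge\mu^n(\epsilon^2/\|P\|_\infty)^s$. □

### 4.3 Encoding cuts in frequency bands

Consider a graph with $m$ vertices, none isolated, and $M/2$ edges, so that $m\le M$. Let $\mathrm{mc}$ be the size of its largest cut. By the PCP theorem and the MAX SNP-hardness of Max-Cut [12,13], there is an absolute integer $q$ such that it is NP-hard, given the graph and an integer $\ell$, to distinguish

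$$\text{large cut: }\ \mathrm{mc}\ge\ell\qquad\text{from}\qquad\text{small cut: }\ \mathrm{mc}\le\ell-4M/q. \tag{5}$$

Put $\chi=\ell/M$. We may assume $4/q\le\chi\le1/2$, since otherwise one of the two cases is impossible.

To each edge $\{i,i'\}$ assign the two affine forms $y_i-y_{i'}\pm1$ on $\mathbb R^m$. Call these forms $f_1,\dots,f_M$.

**Lemma 8.** There is a $y\in\{0,1\}^m$ at which $\mathrm{mc}$ forms vanish. For every $y\in\mathbb R^m$, at most $\mathrm{mc}$ forms satisfy $|f_i(y)|<1/m$.

*Proof.* The indicator of one side of a largest cut gives the first claim. For the second, the two forms of an edge differ by $2$, so at most one of them is small. Suppose the edges with a small form contained an odd cycle. The differences of $y$ around it sum to zero. There are at most $m$ of them, and each is less than $1/m$ away from $\pm1$. Zero would then be less than $1$ away from an odd integer. Hence these edges form a bipartite graph. □

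We now give each form its own frequency band.

**Proposition 9.** There is an absolute constant $C_0\ge128$ with the following property. Let $R$ be a power of two with $R\ge n\ge C_0M\log_2R$, and put $\epsilon=R^{-10q}$. In time polynomial in $n$, one can compute a linear map from $\delta=(\delta_0,\dots,\delta_m)$ to real polynomials of degree below $n$,

$$g_\delta(z)=-(1+R^{-2})\delta_0+z^{m+1}\tilde g_\delta(z),\qquad\|\tilde g_\delta\|_\infty\le4R^{-2}\|\delta\|. \tag{6}$$

Here $\tilde g_\delta$ is a polynomial, and the matrix of the map has entries in $\epsilon^3\mathbb Z$. The polynomials $b_\delta=1+g_\delta$ satisfy:

(i) If the cut is large, some $\delta$ with $\|\delta\|\le1-R^{-2}/4$ has $\sigma(b_\delta)\le\sigma_+:=2\epsilon^{2(\chi-1/q)}$.

(ii) If the cut is small, every $\delta$ with $\|\delta\|\le R$ has $\sigma(b_\delta)\ge\sigma_-:=R^{-16}\epsilon^{2(\chi-2/q)}$.

The proof is in Appendix B. Note that $\sigma_-/\sigma_+=R^4/2$. By (6), a unit perturbation is barely larger than the nominal polynomial $1$. Almost all of it is spent on cancelling that polynomial, and the remainder selects a cut. This is why hardness starts at $\nu=1$.

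### 4.4 Above the threshold

Given an instance with $n_\mathrm u=2$ and a number $E$, let $\mathrm{Gap}(R)$ be the problem of distinguishing the following two cases.

**(a)** The input (4) with $T=2n+2$ and energy $E$ is valid on $\mathbf\Theta(R)$.

**(b)** $E^*(1)>RE$.

**Theorem 10.** Fix an integer $c\ge2$, and let $R=n^c$ or $R=2^{\lceil n^{1-1/c}\rceil}$. Then $\mathrm{Gap}(R)$ is NP-hard on instances with all of the following properties:

1. $n_\mathrm u=2$, $\hat A_0$ is nilpotent, and $D_0$ and $D_\mathrm{des}$ are diagonal.
2. Assumption 1 holds on $\mathbf\Theta(R)$.
3. $\nu\le1+1/R$, and $\nu_L\le1+1/R$ for every $L>n$.
4. All numerators and denominators in the data and in $E$ have magnitude at most $R^C$, where $C$ is an absolute constant.

The proof is in Appendix C. Its key step is a change of state coordinates, which turns the unit ball of uncertainty in the second column of $B$ into a thin neighbourhood of the family $b_\delta$. For $R=n^c$, Property 4 shows that the hardness does not rely on exponentially large or small numbers.

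### 4.5 Euclidean balls

The numerical study in [1] takes $D_0$ and $D_\mathrm{des}$ to be multiples of the identity. This restriction does not make the problem tractable.

**Theorem 11.** Fix an integer $c\ge1$ and let $R=2^{n^c}$. Then $\mathrm{Gap}(R)$ is NP-hard on instances in which $n_\mathrm u=2$, $\hat A_0$ is nilpotent, $D_0$ is a multiple of the identity, $D_\mathrm{des}=9D_0$, and both Assumption 1 and $\|A\|\le1/2$ hold on $\mathbf\Theta(R)$.

The proof is in Appendix D. No bound on $\nu$ is claimed here, and the data have polynomially many digits.

**Corollary 12.** Unless P = NP, no polynomial-time design method is $(R,R)$-conservative on the class of Theorem 10 or on that of Theorem 11.

*Proof.* Such a method returns $\bar E\le RE^*(R)\le RE$ in case (a), and $\bar E\ge E^*(1)>RE$ in case (b). □

### 4.6 Discussion

*Summary:* Consider two inputs and nilpotent $\hat A_0$ under Assumption 1. A factor $O(n)$ is achievable in polynomial time when $\nu\le0.99$, whereas $2^{n^{0.99}}$ is NP-hard when $\nu\le1.01$. Better multipliers or relaxations may help on particular systems. Unless P = NP, they cannot give a polynomial-time method with a polynomial guarantee past $\nu=1$. Case (a) is attained by a flat multi-sine and least squares. Corollary 12 therefore also holds if the benchmark is restricted to the inputs and the estimator of [1], with $L=T=2n+2$.

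*Limitations:* The lower bounds are worst-case statements, and the hard systems are far from normal. We do not settle the single-input case or the endpoint $\nu=1$. Theorem 6 lets the design choose the horizon at fixed $\gamma_\mathrm w$, and its factor is not claimed to be optimal. The lower bounds concern guarantees given before the experiment. They do not restrict a procedure that announces no budget and stops once the data satisfy $\Phi\Phi^\top\succeq\gamma_\mathrm wD_\mathrm{des}$.

*Related works:* Hardness is known for robustness analysis with structured uncertainty [15,16], including structured controllability radii [17]. It is also known for general semidefinite constraints with ellipsoidal uncertainty [18]. Those reductions are free to choose how the uncertainty enters, whereas here it is an unstructured perturbation of $[A,B]$. Bansal and Xu [19] prove strong inapproximability for A- and E-optimal design with known regressors and partition constraints. Our inputs have no combinatorial constraints. Tsiamis and Pappas [20] show that identification can need exponentially many samples. In contrast, case (a) of Theorem 10 with $R=n^c$ needs only polynomial energy, and the difficulty lies in certifying this.

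Theorem 6 is elementary and serves to locate the threshold. It is close in spirit to the comparison of pulse inputs with a causal oracle by Peregudin and Dinh [10], whose goal is stabilization. Lemma 7 is a standard Toeplitz determinant argument [11], and Lemma 8 is a robust variant of known encodings into maximum feasible subsystems [14]. To our knowledge, the reductions to exploration and the resulting threshold are new.

## 5 Example

The reduction behind Theorem 11 can be checked by hand on a small graph. It uses the pairs $(S,[e_1,\mathbf b_y])$, where

$$n=2M-\ell+1,\qquad(\mathbf b_y)_s=\sum_{i=1}^Mf_i(y)\,i^{\,s},\quad s=1,\dots,n. \tag{7}$$

Take a triangle, so that $M=6$ and $\mathrm{mc}=2$. Order the forms as $y_1-y_2\mp1$, $y_1-y_3\mp1$, $y_2-y_3\mp1$.

For $\ell=3$, Appendix D shows that every pair reaches all ten state directions within six steps.

For $\ell=2$, the cut $y=(1,0,0)$ gives $f(y)=(0,2,0,2,-1,1)$. The coefficients of $(z-2)(z-4)(z-5)(z-6)$ yield

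$$v=(0,0,0,0,0,0,240,-268,104,-17,1)^\top .$$

Neither input affects $v^\top x$ during the first six steps, although the pair is controllable. After $S$ is replaced by $tS$, this one extra step of delay costs a factor of order $t^{-2}$ in energy as $t\to0$.

## 6 Conclusion

For stable, controllable priors and fine targets, the small-uncertainty condition $\nu<1$ marks the boundary of efficient approximation in robust targeted exploration. Given a bound below it, pulses are optimal up to an explicit factor. Arbitrarily close above it, with two inputs, every polynomial-time method with an a priori guarantee loses a nearly exponential factor on some instances, unless P = NP. Whether the same happens with one input remains open.

## A Proof of Theorem 6

Let $\hat W=\mathcal W[\hat V]$ and $J=\lambda_{\max}(\hat W^{-1}D_\mathrm{des})$. The matrix $\hat W$ is block diagonal, with the nominal controllability Gramian and $I$ as its blocks. It is therefore positive definite and computable in polynomial time.

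**Part I: lower bound.** Each entry of $v^\top\hat V$ has the form $p(z^{-1})/\prod_i(1-\lambda_iz^{-1})$ with $\deg p\le n$. Put $\lambda_0=0$. This space has the orthonormal Takenaka–Malmquist basis [9], whose elements have squared modulus

$$\frac{1-|\lambda_i|^2}{|1-\lambda_iz^{-1}|^2}\le\frac{1+|\lambda_i|}{1-|\lambda_i|},\qquad i=0,\dots,n,$$

on the circle. By Cauchy–Schwarz, $\|v^\top\hat V\|_\infty^2\le K\|v\|^2_{\hat W}$. Since $D_\mathrm{des}\succ D_0$, Lemma 4 applies at $\hat\theta_0$ for every $v\neq0$. Hence $E^*(1)\ge\gamma_\mathrm wJ/K$.

**Part II: upper bound.** Take an integer $\Gamma\ge\|D_\mathrm{des}\|^{1/2}$. On $\mathbf\Theta(1)$, the resolvent of $A$ is bounded by $\Gamma$ on the circle, and so by $2\Gamma$ for $1-1/(2\Gamma)\le|z|\le1$. Cauchy's formula gives $\|A^k\|\le2\Gamma(1-1/(2\Gamma))^k$. Also $\|B\|\le\|\hat B_0\|+\|D_0^{-1/2}\|$. We can thus compute an $N$ with polynomially many digits such that, on $\mathbf\Theta(1)$,

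$$\Bigl(\sum_{k\ge N}\|A^{k-1}B\|^2\Bigr)^{1/2}\le\tau:=\frac{(1-\bar\nu)\lambda_{\min}(\hat W)^{1/2}}{4n_\mathrm u}.$$

By (3), the $n_\mathrm u$ impulse responses of $v^\top V_\theta$ have joint $\ell_2$-norm at least $(1-\bar\nu)\|v\|_{\hat W}$. Under (4), their first $N$ samples occupy disjoint times, and each tail has norm at most $\tau\|v\|$. Hence

$$\|\Phi_\mathrm u^\top v\|\ge a\bigl((1-\bar\nu)\|v\|_{\hat W}-2n_\mathrm u\tau\|v\|\bigr)\ge\tfrac a2(1-\bar\nu)\|v\|_{\hat W}.$$

Let $a$ be the least integer power of two with $a^2(1-\bar\nu)^2\hat W\succeq16\gamma_\mathrm wD_\mathrm{des}$. Lemma 3 gives validity. The energy is $n_\mathrm ua^2\le64n_\mathrm u\gamma_\mathrm wJ/(1-\bar\nu)^2$, and Part I completes the proof. □

## B Proof of Proposition 9

**Part I: band filters.** Band $i$ consists of the $\omega\in[-\pi,\pi]$ with $|\omega|\in[\pi(i-1)/M,\pi i/M]$. Its *core* is obtained by removing a length $\pi/(2qM)$ from both ends of this interval. Each core has measure $(1-1/q)/M$.

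The Fejér kernel of order $16qM$ is nonnegative and at most $\pi^2/(16qM\omega^2)$. Its mass on $|\omega|\ge\pi/(2qM)$ is therefore at most $1/8$. Convolve it with the indicator of band $i$. The result is an even trigonometric polynomial with values in $[0,1]$. It is at least $7/8$ on core $i$ and at most $1/8$ on the other cores.

Compose it with the majority polynomial $\sum_{k>s/2}\binom skx^k(1-x)^{s-k}$, where $s$ is the least odd integer with $s\ge2\log_2(2/\epsilon)$. Both errors fall to at most $2^s8^{-s/2}\le\epsilon/2$. The degree is at most $d_0=16qMs$. Put $d=d_0+m+1$, and choose $C_0$ so that $n\ge2qd$.

Round each cosine coefficient to a multiple of $\epsilon^2$, with error at most $\epsilon^2$. This takes polynomial time and changes the values by at most $n\epsilon^2\le\epsilon/2$. We obtain real even trigonometric polynomials $\psi_i$ with

$$|\psi_i|\le2,\qquad|\psi_i-1|\le\epsilon\ \text{ on core }i,\qquad|\psi_i|\le\epsilon\ \text{ on the other cores}.$$

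**Part II: the polynomials.** Let $\tilde f_i(\delta)$ be the linear form obtained from $f_i$ by substituting $R^2(\delta_1,\dots,\delta_m)$ for $y$ and $\pm\delta_0$ for $\pm1$. Then $|\tilde f_i(\delta)|\le2R^2\|\delta\|$. Put $h_\delta=\sum_i\tilde f_i(\delta)\psi_i$. Since $M\le R$,

$$|h_\delta|\le4R^3\|\delta\|,\qquad|h_\delta-\tilde f_i(\delta)|\le2R^3\epsilon\|\delta\|\ \text{ on core }i. \tag{8}$$

Define

$$g_\delta(e^{j\omega})=-(1+R^{-2})\delta_0+R^{-5}e^{jd\omega}h_\delta(\omega).$$

The second term is a real polynomial in $e^{j\omega}$ whose powers lie between $m+1$ and $2d\le n/q$. This gives (6), and the matrix entries lie in $\epsilon^3\mathbb Z$.

**Part III: large cut.** Take $y$ from Lemma 8, and set

$$\delta_0=(1+R^{-2})^{-1},\qquad(\delta_1,\dots,\delta_m)=\delta_0R^{-2}y.$$

Then $\|\delta\|^2\le\delta_0^2(1+R^{-2})=\delta_0$, so $\|\delta\|\le1-R^{-2}/4$. Moreover $|b_\delta|=R^{-5}|h_\delta|$. By (8), $P=\epsilon^2+|b_\delta|^2$ is at most $1$ everywhere and at most $2\epsilon^2$ on $\ell$ cores. These cores have total measure at least $\chi-1/q$. The upper bound in Lemma 7 gives (i).

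**Part IV: small cut.** Let $\|\delta\|\le R$. For real $\alpha$ and $\alpha'$, we have $|\alpha+\alpha'e^{j\vartheta}|\ge\max(|\alpha|,|\alpha'|)\,|\sin\vartheta|$. Hence

$$|b_\delta|\ge\max\bigl(|1-(1+R^{-2})\delta_0|,\ R^{-5}|h_\delta|\bigr)\,|\sin d\omega| .$$

If $|\delta_0|\le1/2$, the first term of the maximum is at least $1/4$. Otherwise, apply Lemma 8 to $y=R^2(\delta_1,\dots,\delta_m)/\delta_0$. All but at most $(\chi-4/q)M$ indices satisfy $|\tilde f_i(\delta)|\ge1/(2R)$. On their cores, (8) gives $|h_\delta|\ge R^{-2}$.

In both cases, $|b_\delta|\ge R^{-7}|\sin d\omega|$ outside a set of measure at most $\chi-3/q$. On that set we use $P\ge\epsilon^2$. Since $\log(R^{-14}\sin^2d\omega)\le0$ and $\langle\log\sin^2d\omega\rangle=-\log4$,

$$\exp\langle\log P\rangle\ge\tfrac14R^{-14}\epsilon^{2(\chi-3/q)}.$$

Finally, $\|P\|_\infty\le R^3$ and $\deg b_\delta\le n/q$. Lemma 7 loses at most a factor $(\epsilon^2R^{-3})^{1/q}\ge\epsilon^{2/q}/R$, which gives (ii). □

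## C Proof of Theorem 10

We reduce from (5). For either choice of $R(n)$, there is a power of two $n$, polynomial in $M$, that satisfies the hypotheses of Proposition 9.

**Part I: the instance.** For $\beta\in\mathbb R^n$, let $\delta$ be the vector of its first $m+1$ entries. Define $Q$ by

$$Q\beta=g_\delta(S)e_1+\epsilon^2\beta.$$

By (6), partitioning after coordinate $m+1$ gives

$$Q=\begin{bmatrix}Q_1&0\\Q_2&\epsilon^2I\end{bmatrix},\qquad Q^{-1}=\begin{bmatrix}Q_1^{-1}&0\\-\epsilon^{-2}Q_2Q_1^{-1}&\epsilon^{-2}I\end{bmatrix},$$

with $Q_1=\operatorname{diag}(\epsilon^2-1-R^{-2},\epsilon^2I_m)$ and $\|Q_2\|\le4R^{-2}$. Thus $\|Q\|\le2$, $\|Q^{-1}\|\le\epsilon^{-4}$ and $Qe_n=\epsilon^2e_n$. Set

$$\hat A_0=Q^{-1}SQ,\qquad\hat B_0=Q^{-1}[\epsilon e_1,e_1],\qquad\gamma_\mathrm w=\epsilon^{18},$$

$$D_0=\operatorname{diag}(\epsilon^{-12}I_{n+1},1),\qquad D_\mathrm{des}=\epsilon^{-16}I_{n+2}+\epsilon^{-22}e_ne_n^\top .$$

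Let $a$ be the least power of two with $a^2\ge128/\sigma_-$, and put $E=2a^2<1024/\sigma_-$. The entries of $Q$ and $Q^{-1}$ have a common denominator of size $R^{O(1)}$. Properties 1 and 4 follow.

**Part II: Assumption 1.** Let $\theta\in\mathbf\Theta(R)$, and let $\beta$ be the last column of $\theta-\hat\theta_0$. Then $\|\beta\|\le R$, and the remaining columns have joint norm at most $R\epsilon^6$. With $B_\delta=[\epsilon e_1,b_\delta(S)e_1]$, we get

$$QAQ^{-1}=S+\Delta_A,\qquad QB=B_\delta+\Delta_B,$$

where $\|\Delta_A\|,\|\Delta_B\|\le2R\epsilon^2$ and $\|B_\delta\|\le2R$.

For $|z|\ge1$, we have $\|(zI-S)^{-1}\|\le n\le R$, and hence $\|(zI-S-\Delta_A)^{-1}\|\le2R$. So $A$ is Schur stable, and $\|(zI-A)^{-1}\|_\infty\le4R\epsilon^{-4}\le\epsilon^{-8}$.

Put $\bar F_\delta=(zI-S)^{-1}B_\delta$. The resolvent identity gives

$$\|QF_\theta-\bar F_\delta\|_\infty\le2R\,(2R\epsilon^2+4R^3\epsilon^2)\le\epsilon/4. \tag{9}$$

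Since $\mathcal W[\bar F_\delta]=W_{b_\delta}\succeq\epsilon^2I$, Lemma 5 applies with $\bar F=Q^{-1}\bar F_\delta$. In its notation, $\|Q^\top v\|_W=\|v\|_{W_{b_\delta}}$. In particular, $(A,B)$ is controllable. Together with $D_\mathrm{des}\succeq\epsilon^{-16}I\succeq\epsilon^{-4}D_0$, this proves Property 2.

**Part III: relative uncertainty.** At $\delta=0$ we have $QF_{\hat\theta_0}=\bar F_0$ and $\mathcal W[\bar F_0]=(1+\epsilon^2)I$. For $\theta\in\mathbf\Theta(1)$, we have $\|\delta\|\le1$, so

$$\mathcal W[\bar F_\delta-\bar F_0]=g_\delta(S)g_\delta(S)^\top\preceq\|g_\delta\|_\infty^2I\preceq(1+5R^{-2})^2I .$$

The lower block of $V_\theta-\hat V$ vanishes, and $\mathcal W[\hat V]$ is block diagonal. With (9), this gives $\nu\le1+5R^{-2}+\epsilon/4\le1+1/R$.

The functions $1,z^{-1},\dots,z^{-n}$ are also orthonormal on the $L$-th roots of unity when $L>n$. The same computation therefore bounds $\nu_L$, which proves Property 3.

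**Part IV: the two cases.** Write a vector in $\mathbb R^{n+2}$ as $\xi=(Q^\top v,v_\mathrm u)$. Since $Qe_n=\epsilon^2e_n$,

$$\gamma_\mathrm w\|\xi\|^2_{D_\mathrm{des}}=\epsilon^2\bigl(\|Q^\top v\|^2+\|v_\mathrm u\|^2\bigr)+v_n^2. \tag{10}$$

Suppose the cut is small, and let $\theta\in\mathbf\Theta(R)$. Proposition 9(ii) gives $v_n^2\le\|v\|^2_{W_{b_\delta}}/\sigma_-$. We also have $\epsilon^2\|Q^\top v\|^2\le4\|v\|^2_{W_{b_\delta}}$ and $\sigma_-\le1$. By (10) and Lemma 5,

$$4\gamma_\mathrm w\|\xi\|^2_{D_\mathrm{des}}\le\frac{20}{\sigma_-}\bigl(\|v\|^2_{W_{b_\delta}}+\|v_\mathrm u\|^2\bigr)\le\|\Phi_\mathrm u^\top\xi\|^2 .$$

Lemma 3 yields case (a).

Suppose the cut is large. Take $\delta$ from Proposition 9(i), and let $\theta$ differ from $\hat\theta_0$ only by $\beta=(\delta,0)$ in the last column. Let $v$ attain $\sigma(b_\delta)$, and put $\xi=(Q^\top v,0)$. Lemma 4 applies because $\|\delta\|+\epsilon^2<1$. By (10), $\gamma_\mathrm w\|\xi\|_{D_\mathrm{des}}^2\ge1$. By Lemma 5, $\|\xi^\top V_\theta\|^2_\infty\le4n\sigma_+$. Since $R\ge n\ge128$,

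$$E^*(1)\ge\frac1{4n\sigma_+}=\frac{R^4}{8n\sigma_-}>\frac{R^3}{8192}\,E\ge RE.$$

This is case (b). □

## D Proof of Theorem 11

We again reduce from (5), now using (7). Write $\mathbf b_y=\mathbf b_0+Gy$, where $\mathbf b_0$ and $G$ have integer entries. Put $\mathcal C(X)=[X,SX,\dots,S^{M-1}X]$ and $\mathcal C_y=\mathcal C([e_1,\mathbf b_y])$.

**Part I: a rank condition.** This is the Vandermonde argument underlying Prony's method. Split $v=(v',v'')$ with $v'\in\mathbb R^M$. Let $p$ be the polynomial of degree at most $M-\ell$ with coefficient vector $v''$. For $0\le k<M$,

$$v^\top S^ke_1=v'_{k+1},\qquad(0,v'')^\top S^k\mathbf b_y=\sum_{i=1}^Mi^{\,M+1-k}f_i(y)\,p(i).$$

If the cut is large, some $y\in\{0,1\}^m$ leaves at most $M-\ell$ forms nonzero. Choose $p\neq0$ vanishing at their indices, and take $v'=0$. Then $v^\top\mathcal C_y=0$.

If the cut is small, every $y$ has at least $M-\ell+1$ indices with $|f_i(y)|\ge1/m$. The matrix $(i^{M+1-k})$ is an invertible integer matrix. So is the matrix that evaluates $p$ at any $M-\ell+1$ indices. Cramer's rule therefore gives a computable $\tau_0=2^{-\mathrm{poly}(M)}$, independent of $y$, with $\|(0,v'')^\top\mathcal C_y\|\ge\tau_0\|v''\|$. Since $\|v'\|\le\|v^\top\mathcal C_y\|$, it follows that

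$$\|v^\top\mathcal C_y\|\ge\frac{\tau_0\|v\|}{2+\|\mathcal C_y\|}\qquad\text{for all }v\text{ and }y. \tag{11}$$

**Part II: parameters.** Choose the following rational numbers in order. Each is computed from norm bounds, without knowing which case holds, and has polynomially many digits.

- Take $\rho\ge\max(1,2\sqrt m\|G^+\|)$, where $G^+$ is the pseudoinverse.
- Take $\tau\in(0,1/2]$ with $2\tau\le\tau_0/(2+\|\mathcal C_y\|)$ for all $\|y\|\le R\rho\|G\|$.
- Take $\Lambda\ge1$ and $\zeta\in(0,1]$ with $\sqrt nR\rho\,\bigl((\|G\|^2+1)/\Lambda+\zeta\bigr)\le\tau$.

Let $\Pi$ be the orthogonal projector onto $\ker G^\top$, and put $Q=GG^\top+\zeta\Pi\succ0$. For $\|\beta_1\|,\|\beta_2\|\le R\rho$, define

$$B_\beta=[\Lambda e_1+Q\beta_1,\ \mathbf b_0+Q\beta_2].$$

After its first column is divided by $\Lambda$, this matrix is within $\tau/\sqrt n$ of $[e_1,\mathbf b_y]$, where $y=G^\top\beta_2$. The first column alone then gives, in both cases,

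$$\sum_{k<n}\|v^\top S^kB_\beta\|^2\ge\tfrac14\|v\|^2. \tag{12}$$

If the cut is small, (11) also gives

$$\|v^\top\mathcal C(B_\beta)\|\ge\tau\|v\|. \tag{13}$$

Let $\Gamma\ge32n$ be an integer that bounds $1/\tau$, $R\rho$, $\|Q\|$, $\|Q^{-1}\|$ and all $\|B_\beta\|$. Put $t=\Gamma^{-6}$ and $r=t^n$.

**Part III: the instance.** Set

$$\hat A_0=tQ^{-1}SQ,\qquad\hat B_0=rQ^{-1}[\Lambda e_1,\mathbf b_0],$$

$$D_0=(r\rho)^{-2}I,\qquad D_\mathrm{des}=9D_0,\qquad\gamma_\mathrm w=(r\rho)^2/9.$$

Thus $\gamma_\mathrm wD_\mathrm{des}=I$. Let $a=4\Gamma^2r^{-1}t^{1-M}$ and $E=2a^2$.

Every $\theta\in\mathbf\Theta(R)$ has $B=rQ^{-1}B_\beta$ for some $\beta_1,\beta_2$ as above, and $\|A-\hat A_0\|\le r\Gamma$. Hence $\|A\|\le t\Gamma^2+r\Gamma\le1/2$. The resolvent of $A$ is then bounded by $2$ on the circle, while $D_\mathrm{des}\succeq4I$.

Put $\bar F=(zI-\hat A_0)^{-1}B$ and $W=\mathcal W[\bar F]$. For $\xi=Q^\top v$,

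$$\|\xi\|_W^2=r^2\sum_{k<n}t^{2k}\|v^\top S^kB_\beta\|^2,\qquad\|\xi\|/\Gamma\le\|v\|\le\Gamma\|\xi\|. \tag{14}$$

By (12), $\lambda_{\min}(W)^{1/2}\ge rt^{n-1}/(2\Gamma)$. The resolvent identity gives

$$\|F_\theta-\bar F\|_\infty\le4r^2\Gamma^3=4rt^{n-1}\Gamma^{-3}\le\tfrac14\lambda_{\min}(W)^{1/2}.$$

So Lemma 5 applies, and Assumption 1 holds on $\mathbf\Theta(R)$.

**Part IV: the two cases.** If the cut is small, (13) and (14) give $\operatorname{diag}(W,I_2)\succeq r^2t^{2M-2}\Gamma^{-4}I$. By Lemma 5, $\Phi_\mathrm u\Phi_\mathrm u^\top\succeq4I$ on $\mathbf\Theta(R)$. Lemma 3 yields case (a).

If the cut is large, take $y$ and $v$ from Part I. Put $A=\hat A_0$, $\beta_1=0$ and $\beta_2=(G^+)^\top y$. Then $Q\beta_2=Gy$ and $\|\beta_2\|\le\rho/2$, so $|\theta-\hat\theta_0|_{D_0}\le1/2$. The terms with $k<M$ in (14) vanish, and hence $\|\xi\|_W^2\le2r^2t^{2M}\Gamma^4\|\xi\|^2$. Lemma 4 applies to the vector $(\xi,0)$ because $1/2+1/3<1$. Together with Lemma 5, it gives

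$$E^*(1)\ge\frac1{8nr^2t^{2M}\Gamma^4}=\frac{\Gamma^4}{256\,n}\,E>RE .$$

This is case (b). □
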